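\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{Ironing Is Enough for the Exact Reduction\\ with Multiple Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of heterogeneous objects to unit-demand agents who
can be screened only through wasteful effort. Noda and Okada show that, in a
symmetric large market with a log-concave value CDF, the planner needs to
screen only the value of an agent's favorite object. We give a short,
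constructive proof of their theorem. Starting from any feasible mechanism,
average the probability of receiving an object over agents with the same
favorite value, and iron the result. Assigning favorite objects with the
ironed probabilities uses the same total supply and weakly raises welfare.
\end{abstract}

\section{Introduction}

A public authority that cannot charge for appointments or housing often
rations them by waiting time or paperwork. Such ordeals reveal who values the
goods, but the effort benefits no one. The relevant measure of welfare is
then \emph{residual surplus}: the value of the assignment less the effort
spent to obtain it.

With one kind of object, the best mechanism is well understood \citep{HR}.
With several kinds, the planner has another instrument, since she can separate
agents by offering lotteries over objects they like less. \citet[Theorem~1]{NO}
prove that this instrument is useless in a large market with equal capacities
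and i.i.d.\ values whose CDF is log-concave. The multidimensional problem has
the same value as a single-dimensional one in which an agent's type is her
highest value. Their analysis of object variety rests on this reduction.

We ask whether the reduction can be proved by directly improving a given
mechanism. Our central observation is that one standard operation does so. Let
$Y(t)$ be the average probability with which agents whose highest value is $t$
receive some object. This function need not be monotone, so it need not be
implementable. Iron it, and assign favorite objects with the ironed
probability. The resulting mechanism is feasible and generates at least as much
residual surplus as the original one.

An example illustrates the operation. There are two objects with independent
standard exponential values and total supply $5/8$. Consider a menu that
\citet[Appendix~A.2]{NO} use with a different distribution: at no charge, an
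agent receives either her favorite object with probability $1/2$ or each object
with probability $3/8$. Agents with balanced values take the second option.
Here $Y$ \emph{decreases} from $2/3$ to $1/2$, and residual surplus is $13/16$.
Ironing replaces $Y$ with its mean, $5/8$, and residual surplus rises to
$15/16$.

Our contribution is the simpler proof that this observation yields. The
original proof has eleven lemmas. Three of them symmetrize the mechanism and
rewrite it in terms of ranks, a step that turns out to be unnecessary. Three
derive upward incentive constraints from a quantile coupling. We keep that
idea and reprove it as Lemma~\ref{lem:average}. The other five show that upward
constraints suffice. They bound utility by a chain envelope, decompose the
allocation into level sets, exchange each level set for a threshold, and
dualize the resource constraint using concavity of the value function.
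Lemma~\ref{lem:iron} replaces all five. It integrates a single incentive
constraint over each ironing interval, and it needs no multiplier because
ironing preserves the quantity allocated.

\section{Related Literature}

\citet{HR} characterize optimal money burning with single-dimensional types.
For multiple objects, \citet{GLT} and \citet{CLW} obtain constant-factor
approximations to optimal residual surplus. The exact reduction is due to
\citet{NO}, and theirs is the only earlier proof of which we are aware.

Decomposing a multidimensional type space into paths is familiar from revenue
maximization \citep{HH,Yang}. So is the question of when incentive constraints
in one direction suffice \citep{Moore,Yang,KS,Yoon}. In particular,
\citet{Yang} combines these two steps to discard costly screening
instruments. The sufficiency results in these papers concern a principal who
collects the payments. Here payments are a loss, and the constraints that
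matter are those that deter overreporting.

Ironing by convex hulls is due to \citet{Myerson}. The idea of ironing an
\emph{allocation rule}, rather than a virtual value, comes from \citet{HL}.
They show that it restores monotonicity and weakly raises surplus gross of
payments. What we add is that, when the starting point satisfies the upward
constraints, it also weakly raises surplus net of payments.

\section{Continuous Market}

\subsection{Model}

We use the continuous i.i.d.\ market of \citet{NO}. A unit mass of agents faces
$K\ge1$ object types, each of mass $\bar m/K$, where $\bar m\in(0,1)$. An
agent's valuation vector $\bv$ lies in $V=[0,\bar v)^K$, where
$0<\bar v\le+\infty$. Its coordinates are independent draws from an atomless
distribution $G$ with a finite mean and a density $g$ that is positive and
continuous on $(0,\bar v)$.\footnote{\citet{NO} also assume that $g$ is
continuously differentiable, which is not needed here. If the mean is infinite,
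assigning favorite objects for free with probability $\bar m$ makes both
suprema in Theorem~\ref{thm:main} infinite.}

A mechanism $\mech=(\bx,p)$ consists of Borel maps $\bx:V\to[0,1]^K$ and
$p:V\to\mathbb R_+$, which give assignment probabilities and a burned payment.
Write
\[
    u(\bv)=\bv\cdot\bx(\bv)-p(\bv),\qquad X(\bv)=\sum_{k=1}^K x_k(\bv).
\]
The mechanism is \emph{feasible} if, for all $k$ and all $\bv,\bv'\in V$,
\begin{align*}
    \E[x_k(\bv)]&\le\bar m/K, &&\text{(resource constraint)}\\
    u(\bv)&\ge\bv\cdot\bx(\bv')-p(\bv'), &&\text{(strategy-proofness)}\\
    u(\bv)&\ge0, &&\text{(individual rationality)}\\
    X(\bv)&\le1. &&\text{(unit demand)}
\end{align*}
Its residual surplus is $RS(\mech)=\E[u(\bv)]$.

\subsection{Reduction to the Favorite Value}

The \emph{favorite value} $R(\bv)=\max_k v_k$ has distribution $H=G^K$. This
distribution also has a finite mean and a positive density $h$ on $(0,\bar v)$.
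A \emph{reduced mechanism} is a pair of Borel maps $x:[0,\bar v)\to[0,1]$ and
$\pi:[0,\bar v)\to\mathbb R_+$. It is feasible if $\int x\,dH\le\bar m$ and
\[
    tx(t)-\pi(t)\ge\max\{0,\;tx(s)-\pi(s)\}
    \qquad\text{for all }s,t\in[0,\bar v).
\]
Its residual surplus is $\int(tx(t)-\pi(t))\,dH(t)$. Integrals without limits
are over $[0,\bar v)$.

\begin{definition}[CDF Log-Concavity]
We call $G$ \emph{CDF log-concave} if $\log G$ is concave on $(0,\bar v)$, that
is, if $\rho=g/G$ is nonincreasing there.
\end{definition}

\begin{theorem}[Exact Reduction of Noda and Okada]\label{thm:main}
Let $G$ be CDF log-concave, and fix any $K\ge1$ and $\bar m\in(0,1)$. Feasible
mechanisms and feasible reduced mechanisms have the same supremum of residual
surplus.

Moreover, for every feasible mechanism, there is a feasible mechanism with
weakly larger residual surplus that assigns only favorite objects, with a
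probability and a payment determined by $R(\bv)$.
\end{theorem}

The complete proof is in the appendix. Its first step averages utility and
total allocation probability over agents with favorite value $t$, which gives
functions $U(t)$ and $Y(t)$. Under CDF log-concavity, the other values rise no
faster than the favorite value. Strategy-proofness then implies the
\emph{upward constraints} $U(t)-U(s)\le(t-s)Y(t)$ for $s<t$.

The second step irons $Y$. To see why this helps, consider an ironing interval
$(a,b)$, on which $Y$ is replaced by its mean $\bar Y$. Compare the utility that
type $t$ obtains in excess of type $a$. Before ironing, this rent is at most
$(t-a)Y(t)$. After ironing, it is exactly $(t-a)\bar Y$. An interval is ironed
because $Y$ is front-loaded on it: the mean of $Y$ over every upper part
$(t,b)$ is below $\bar Y$. As the weight $t-a$ is increasing, the average rent
goes up. Front-loading also forces $Y(t)<\bar Y$ at points arbitrarily close to
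$b$. Hence the rent of type $b$, which all higher types inherit, does not fall
either.

\section{Concluding Remarks}

The proof separates the roles of the assumptions. The i.i.d.\ structure and CDF
log-concavity deliver the upward constraints on average. Ironing then uses
nothing about the shape of the distribution. Equal capacities are needed only
at the end, to give every served agent her favorite object. To bound residual
surplus by the reduced value in another environment, it is therefore enough to
verify condition~\eqref{eq:up} below for the conditional averages.

\begin{thebibliography}{99}

\bibitem[Cai et al.(2026)]{CLW}
Cai, Y., Y. Li, and J. Wu (2026): ``Artificial Currency and Separate Selling:
A Constant Approximation for Consumer Surplus,'' arXiv:2611.14509.

\bibitem[Goldner et al.(2026)]{GLT}
Goldner, K., T. Lundy, and T. Tsilivis (2026): ``A Constant-Factor
Approximation to Multidimensional Consumer Utility,'' arXiv:2610.10516.

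\bibitem[Haghpanah and Hartline(2015)]{HH}
Haghpanah, N., and J. D. Hartline (2015): ``Reverse Mechanism Design,'' in
\emph{Proceedings of the 16th ACM Conference on Economics and Computation}.

\bibitem[Hartline and Lucier(2010)]{HL}
Hartline, J. D., and B. Lucier (2010): ``Bayesian Algorithmic Mechanism
Design,'' in \emph{Proceedings of the 42nd ACM Symposium on Theory of
Computing}. arXiv:0909.4756.

\bibitem[Hartline and Roughgarden(2008)]{HR}
Hartline, J. D., and T. Roughgarden (2008): ``Optimal Mechanism Design and
Money Burning,'' in \emph{Proceedings of the 40th ACM Symposium on Theory of
Computing}. arXiv:0804.2097.

\bibitem[Kr\"ahmer and Strausz(2025)]{KS}
Kr\"ahmer, D., and R. Strausz (2025): ``Unidirectional Incentive
Compatibility,'' \emph{Journal of Economic Theory}, 228, 106051.

\bibitem[Moore(1984)]{Moore}
Moore, J. (1984): ``Global Incentive Constraints in Auction Design,''
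\emph{Econometrica}, 52, 1523--1535.

\bibitem[Myerson(1981)]{Myerson}
Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research}, 6, 58--73.

\bibitem[Noda and Okada(2026)]{NO}
Noda, S., and G. Okada (2026): ``No Screening is More Efficient with Multiple
Objects,'' arXiv:2408.10077. First draft August 2024; version of September 2026.

\bibitem[Yang(2025)]{Yang}
Yang, F. (2025): ``Costly Multidimensional Screening,'' \emph{Review of
Economic Studies}, accepted manuscript. arXiv:2109.00487.

\bibitem[Yoon(2026)]{Yoon}
Yoon, K. (2026): ``On the Sufficiency of Unidirectional Incentive Compatibility
in Auctions,'' arXiv:2606.03051.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof of the Exact Reduction}

We first average a feasible mechanism, then iron it, and finally implement the
result in the original market.

\subsection{Averaging over Non-Favorite Values}

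The coupling in the next proof is that of \citet{NO}, applied without sorting
the coordinates.

\begin{lemma}[Averaging]\label{lem:average}
Let $G$ be CDF log-concave and $\mech$ be feasible. There are Borel functions
$U:[0,\bar v)\to\mathbb R$ and $Y:[0,\bar v)\to[0,1]$ with
$\int U\,dH=RS(\mech)$ and $\int Y\,dH=\E[X(\bv)]\le\bar m$ such that
\begin{equation}\label{eq:up}
    U(0)=0,\qquad
    0\le U(t)-U(s)\le(t-s)Y(t)\quad\text{for all }0\le s<t<\bar v.
\end{equation}
\end{lemma}

\begin{proof}
For $\bz\in(0,1]^K$, define a continuous path $t\mapsto\eta(t,\bz)\in V$,
starting at the origin, by $\eta_k(t,\bz)=G^{-1}(z_kG(t))$. For $t>0$, we have
$0<\eta_k\le t$ and $z_k=G(\eta_k)/G(t)$. Since $\rho$ is nonincreasing,
\[
    \frac{\partial\eta_k}{\partial t}
    =\frac{z_k\,g(t)}{g(\eta_k)}
    =\frac{\rho(t)}{\rho(\eta_k)}\in(0,1].
\]
Thus, for $s<t$, every coordinate of $\Delta=\eta(t,\bz)-\eta(s,\bz)$ lies in
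$[0,t-s]$. Strategy-proofness between these two types gives
\begin{equation}\label{eq:path}
\begin{aligned}
    0\le\Delta\cdot\bx(\eta(s,\bz))
    &\le u(\eta(t,\bz))-u(\eta(s,\bz))\\
    &\le\Delta\cdot\bx(\eta(t,\bz))\le(t-s)X(\eta(t,\bz)).
\end{aligned}
\end{equation}

Now draw $\bv$ at random and put $Z_k=G(v_k)/G(R(\bv))$, so that
$\bv=\eta(R(\bv),\bZ)$ almost surely. The variables $G(v_k)$ are i.i.d.\
uniform on $[0,1]$. Given their maximum, $\bZ$ therefore has one uniformly
chosen coordinate equal to one, and its other coordinates are i.i.d.\ uniform
on $[0,1]$. Hence $\bZ$ is independent of $R(\bv)$. Define
\[
    U(t)=\E[u(\eta(t,\bZ))],\qquad Y(t)=\E[X(\eta(t,\bZ))].
\]
Independence and Tonelli's theorem give the two integral identities, and
summing the resource constraints gives $\E[X(\bv)]\le\bar m$. Individual
rationality, unit demand, and $p\ge0$ imply $0\le u\le R$, so $0\le U(t)\le t$.
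Taking expectations in \eqref{eq:path} completes the proof of \eqref{eq:up}.
\end{proof}

\subsection{Ironing the Allocation}

We recall the standard construction. Given a Borel function
$Y:[0,\bar v)\to[0,1]$, let $A(q)=\int_0^qY(H^{-1}(r))\,dr$, and let $\check A$
be the greatest convex minorant of $A$ on $[0,1]$. The \emph{ironed allocation}
$x(t)$ is the right derivative of $\check A$ at $H(t)$.

The function $\max\{0,A(1)-1+q\}$ is a convex minorant of $A$ that meets $A$ at
both endpoints. Hence $\check A$ meets $A$ at both endpoints, is continuous, and
has slopes in $[0,1]$. Moreover, $\check A$ is affine near any point where
$\check A<A$, since otherwise a short chord would yield a larger convex
minorant. Consequently, $x$ is nondecreasing with values in $[0,1]$, the
function
\[
    S(t)=A(H(t))-\check A(H(t))=\int_0^t(Y-x)\,dH
\]
is continuous and nonnegative with $S(0)=S(\bar v)=0$, and $x$ is constant on
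each of the at most countably many components $(a,b)$ of $\{S>0\}$. We call
these components \emph{ironing intervals}; $b=\bar v$ is allowed.

\begin{lemma}[Ironing raises residual surplus]\label{lem:iron}
Suppose that $(U,Y)$ satisfies \eqref{eq:up}. Let $x$ be the ironed allocation
and $W(t)=\int_0^tx(s)\,ds$. Then
\[
    \int x\,dH=\int Y\,dH
    \qquad\text{and}\qquad
    \int W\,dH\ge\int U\,dH.
\]
\end{lemma}

\begin{proof}
The equality is $S(\bar v)=0$. For the inequality, put $D=U-W$. By
\eqref{eq:up}, $D$ is Lipschitz, $D(0)=0$, and $D'\le Y-x$ almost everywhere.
For $t$ in an ironing interval $(a,b)$, we have
\begin{align}
    D(t)&\le D(a)+(t-a)\bigl(Y(t)-x(t)\bigr),\label{eq:rent}\\
    \int_t^b(Y-x)\,dH&=-S(t)<0.\label{eq:front}
\end{align}
The first line is \eqref{eq:up} with $s=a$, because $x$ is constant on $(a,b)$.
The second holds because $S(b)=0$.

We first show that $D\le0$ outside the ironing intervals. Fix $c<\bar v$ with
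$S(c)=0$. The interval $[0,c]$ consists of zeros of $S$ and of whole ironing
intervals. Zeros of $S$ are minimizers of $S$, so $S'=(Y-x)h$ vanishes at almost
every one of them. Thus $D'\le0$ almost everywhere on that set. On an ironing
interval $(a,b)\subset[0,c]$, \eqref{eq:front} provides points $t$ arbitrarily
close to $b$ with $Y(t)<x(t)$. By \eqref{eq:rent} and continuity,
$\int_a^bD'=D(b)-D(a)\le0$. Adding these pieces gives $D(c)=\int_0^cD'\le0$.

Next, take any ironing interval $(a,b)$. We have just shown that $D(a)\le0$.
Integrating \eqref{eq:rent} and using \eqref{eq:front}, we obtain
\[
    \int_a^bD\,dH
    \le\int_a^b(t-a)\bigl(Y(t)-x(t)\bigr)\,dH(t)
    =\int_a^b\left(\int_s^b(Y-x)\,dH\right)ds\le0.
\]
The finite mean of $H$ justifies Fubini's theorem, also when $b=+\infty$, and
makes $D$ integrable. Summing over the ironing intervals and their complement
yields $\int D\,dH\le0$.
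\end{proof}

\subsection{Implementation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mech$ be feasible. Take $(U,Y)$ from Lemma~\ref{lem:average} and $(x,W)$
from Lemma~\ref{lem:iron}, and set $\pi(t)=tx(t)-W(t)$. Truthful utility is then
$W(t)\ge0$. Since $x$ is nondecreasing, we have $\pi\ge0$ and
\[
    W(t)-\bigl(tx(s)-\pi(s)\bigr)=\int_s^t\bigl(x(r)-x(s)\bigr)\,dr\ge0
    \qquad\text{for all }s,t.
\]
Also $\int x\,dH=\int Y\,dH\le\bar m$. Thus $(x,\pi)$ is a feasible reduced
mechanism, and its residual surplus is $\int W\,dH\ge\int U\,dH=RS(\mech)$.

Conversely, let $(x,\pi)$ be any feasible reduced mechanism. As in \citet{NO},
give an agent who reports $\bv$ her reported favorite object with probability
$x(R(\bv))$ and charge her $\pi(R(\bv))$. Break ties by the lowest label. Unit
demand holds, and truthful utility equals that of the reduced type $R(\bv)$.
Individual rationality and residual surplus are therefore preserved. Ties have
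probability zero, so by symmetry each object is assigned with total mass
$\frac1K\int x\,dH\le\bar m/K$. A report $\bv'$ gives type $\bv$ at most
$R(\bv)x(R(\bv'))-\pi(R(\bv'))$, which by the reduced incentive constraint does
not exceed her truthful utility. This mechanism is thus feasible.

The two constructions show that the suprema coincide. Applying them in
succession to $\mech$ proves the second statement.
\end{proof}

\end{document}
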